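# EXACT THRESHOLDS FOR FIXED POINT-POLICY ITERATION WITH NON-MONOTONE LAGGED TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed point-policy iteration solves a discretized Hamilton-Jacobi-Bellman (HJB) equation by treating a monotone operator implicitly and lagging the remaining terms. We ask what happens when the lagged matrix $B$ has negative entries, as it does under high order interpolation. Suppose that the implicit matrices have row sums at least one, that $B$ is independent of the control, and that $\|B\|_\infty<1$. Let $\Gamma(B)=\max_i(\sum_jB_{ij})^++\sum_j\max_iB_{ij}^-$. If $\Gamma(B)<1$, the iteration converges globally, whatever the monotone control problem. If $\Gamma(B)>1$, it cycles for some monotone control problem with extra nodes on which $B$ vanishes. We find the corresponding threshold for full policy iteration on diagonally dominant schemes. For American options with the same normalization, the penalty formulation converges whenever $\|B\|_\infty<1$. The direct control formulation converges if its scaling factor exceeds an explicit bound, whose constant is best possible. In particular, the convergence theorem of Huang, Forsyth and Labahn needs a sign hypothesis, which no norm bound independent of the number of nodes can replace.

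**Key words.** HJB equation, fixed point policy iteration, non-monotone discretization, cycling, penalty method, direct control

**AMS subject classifications.** 65M12, 65K15, 93C20

## 1. Introduction.

Each timestep of an implicit method for an HJB equation requires the solution of a nonlinear algebraic system. When the model has jumps or several regimes, the linear systems of policy iteration are expensive. Huang, Forsyth and Labahn [9] therefore split the matrix as $\mathcal A-\mathcal B$, lag the term containing $\mathcal B$, and carry out one sparse solve for each update of the control.

Their convergence theorem asks for M matrices and for a bound $\|\mathcal A(Q)^{-1}\mathcal B(P)\|_\infty\le C_1<1$ involving two successive controls. It places no condition on the sign of $\mathcal B$. The proof, however, iterates a vector inequality, and this step needs $\mathcal A(Q)^{-1}\mathcal B(P)\ge0$. Both applications in [9] have $\mathcal B\ge0$, so they are unaffected. But the sign is lost as soon as the jump term is evaluated by cubic interpolation, or by a quadrature rule with negative weights.

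One might expect the sign to be harmless. The lagged term is $O(\Delta\tau)$, and for a fixed control the iteration contracts in norm. Our goal is to find out how much negativity the method really tolerates. The answer depends on the columns of $\mathcal B$, although all the usual hypotheses concern its rows.

We obtain the following results.

- For a control independent lagged matrix $B$ with $\|B\|_\infty<1$ and a normalized implicit part, $\Gamma(B)=1$ is the exact threshold for convergence over all monotone control problems, extra nodes being allowed (Theorem 4.3). Below the threshold, convergence is global and R-linear.
- Full policy iteration for a strictly diagonally dominant, non-monotone scheme has an exact threshold of the same kind (Theorem 4.4).
- On $N\ge3$ nodes, the hypotheses of [9] imply convergence if $C_1<1/(N+1)$, but not if $C_1$ is allowed to exceed $1/(N-1)$ (Corollaries 3.4 and 5.3).
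- For American options with normalized matrices and $\|B\|_\infty<1$, the penalty formulation converges regardless of signs. The direct control formulation converges if its scaling factor exceeds $\|B\|_\infty/\min_j(A^{-1})_{jj}$, where $A$ is the continuation matrix. The constant in this bound cannot be improved (Theorems 5.1 and 5.2).
- For uniformly parabolic one factor problems on uniform grids, a mesh independent timestep restriction suffices (Proposition 6.1).

The earlier convergence results for this iteration that we know of [5, 9, 15] rely on nonnegative lagged terms. Policy iteration is also used on non-monotone schemes without supporting theory; see [4, Remark 2.8]. For complementarity problems, the unsplit iteration is known to converge for certain diagonally dominant matrices and for small perturbations of M matrices [8, 10]. Cycles are known for P matrices [1] and for Markov games [13]. The loss of convergence reported in [7] has a different cause, namely mismatched quadratures.

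Our results concern the algebraic iteration only. Convergence of a non-monotone discretization to the viscosity solution is a separate question.

## 2. The Algebraic Equations and Their Iterative Solution.

### 2.1. Preliminaries.

Inequalities and absolute values are taken entrywise, and $x^\pm=\max(\pm x,0)$. We write $\mathbf e$ for the vector of ones, $\mathbf e_j$ for a coordinate vector, and $\rho$ for the spectral radius. Unmarked norms are maximum norms. An M matrix has nonpositive offdiagonals and a nonnegative inverse. A matrix with nonpositive offdiagonals is an M matrix if it maps some positive vector to a positive vector.

The system to be solved for $V\in\mathbb R^N$ is
$$F(V):=\max_Q\big\{-\mathcal A(Q)V+\mathcal B(Q)V+\mathcal C(Q)\big\}=0.\tag{2.1}$$

ASSUMPTION 2.1.
*(a) Row $i$ of $(\mathcal A,\mathcal B,\mathcal C)$ depends only on $Q_i$ and ranges over a compact set. The $Q_i$ can be chosen independently.*
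*(b) Every $\mathcal A(Q)$ is an M matrix.*

Thus $F$ is continuous and the inverses $\mathcal A(Q)^{-1}$ are uniformly bounded. We call the problem *normalized* if $\mathcal A(Q)\mathbf e\ge\mathbf e$ for all $Q$. Positive row sums can always be normalized, since dividing row $i$ by a positive constant independent of $Q_i$ leaves the iteration below unchanged.

### 2.2. The Iteration.

**Algorithm 2.1** (Fixed Point-Policy Iteration [9]). Given $V^0$, for $k=0,1,\dots$ let $Q^k$ be any control attaining the maximum in $F(V^k)$, and solve
$$\mathcal A(Q^k)V^{k+1}=\mathcal B(Q^k)V^k+\mathcal C(Q^k).$$

Full policy iteration is the case $\mathcal B=0$, in which the whole matrix is placed in $\mathcal A$.

Put $d^k=V^{k+1}-V^k$. Then $\mathcal A(Q^k)d^k=F(V^k)$. Testing $F(V^{k+1})$ with the control $Q^k$ gives $F(V^{k+1})\ge\mathcal B(Q^k)d^k$. Hence, as in [9, (3.10)],
$$d^{k+1}\ge M_kd^k,\qquad M_k=\mathcal A(Q^{k+1})^{-1}\mathcal B(Q^k).\tag{2.2}$$

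Let $\mathcal M$ be the set of all matrices $\mathcal A(Q)^{-1}\mathcal B(P)$, and let $C_1=\sup_{M\in\mathcal M}\|M\|$. Given Assumption 2.1, the hypotheses of [9, Theorem 3.4] all follow from

**(H)** every $\mathcal A(Q)-\mathcal B(Q)$ is an M matrix, and $C_1<1$.

## 3. Convergence without a Sign Condition.

For a bounded set $\mathcal S$ of $N\times N$ matrices, define
$$\sigma=\sup_{M\in\mathcal S}\max_i\,(M\mathbf e)_i^+,\qquad b_j=\sup_{M\in\mathcal S}\max_iM_{ij}^-,\qquad \Gamma(\mathcal S)=\sigma+\sum_jb_j.\tag{3.1}$$
For a single matrix we write $\Gamma(B)$. We shall use either of two conditions.

CONDITION 3.1 (Columns). *$C_1<1$ and $\Gamma(\mathcal M)<1$.*

CONDITION 3.2 (Envelope). *There are matrices $E_\pm\ge0$ with $\rho(E_++E_-)<1$ such that $-E_-\le M\le E_+$ for all $M\in\mathcal M$.*

In this section, $C$ denotes constants that depend on the problem but not on $V^0$ or on the iteration index.

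LEMMA 3.1 (Bounded Iterates and Error Bound). *Under either condition, the iterates are bounded, and $\|X-Y\|\le C\|F(X)-F(Y)\|$ for all $X,Y$.*

*Proof.* There is a weighted norm $\|x\|_w=\max_i|x_i|/w_i$ in which every $M\in\mathcal M$ has norm at most some $\theta<1$. Under Condition 3.1 take $w=\mathbf e$. Under Condition 3.2 take $w=(I-E_+-E_-)^{-1}\mathbf e$, so that $|M|w\le w-\mathbf e$. Then $\|V^{k+1}\|_w\le\theta\|V^k\|_w+C$, which gives boundedness.

If $Q$ is maximizing at $X$, then $F(Y)\ge F(X)+(\mathcal A(Q)-\mathcal B(Q))(X-Y)$. Therefore
$$X-Y\le\mathcal A(Q)^{-1}\mathcal B(Q)(X-Y)+\mathcal A(Q)^{-1}\big(F(Y)-F(X)\big).$$
Together with the same inequality for $Y-X$, this yields $\|X-Y\|_w\le\theta\|X-Y\|_w+C\|F(X)-F(Y)\|_w$. □

When $M_k$ has negative entries, a rise at one step can cause a fall at the next. The next lemma exploits the fact that the total rise of each component equals its total fall, up to a bounded amount.

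LEMMA 3.2 (Bounded Variation). *Let $E\ge0$ and $W$ be fixed matrices with $\rho(E)<1$. Suppose that vectors $u^k$ satisfy*
$$(d^k)^-\le u^k\le\|d^k\|\mathbf e,\qquad u^{k+1}\le Eu^k+Wd^k.\tag{3.2}$$
*Then for $m<n$,*
$$\sum_{k=m}^{n-1}\|d^k\|\le C\big(\|d^m\|+\|V^n-V^m\|\big).\tag{3.3}$$

*Proof.* Put $U=\sum_{k=m}^nu^k$. Summing (3.2) gives $U\le u^m+EU+W(V^n-V^m)$. Since $(I-E)^{-1}\ge0$,
$$U\le(I-E)^{-1}\big(u^m+W(V^n-V^m)\big).$$
Also $|d^k|\le d^k+2u^k$, so $\sum_{k=m}^{n-1}|d^k|\le V^n-V^m+2U$. Adding the components proves (3.3). □

THEOREM 3.3 (Convergence). *Let Assumption 2.1 hold, together with Condition 3.1 or Condition 3.2. Then (2.1) has a unique solution $V^*$, and there are $C$ and $q<1$ such that every run of Algorithm 2.1 satisfies*
$$\|V^k-V^*\|\le Cq^k\|V^0-V^*\|.$$

*Proof.* We first verify (3.2). Under Condition 3.1, take $\sigma$, $b$ and $\Gamma$ from (3.1) with $\mathcal S=\mathcal M$. Let $\delta_k=\|(d^k)^-\|$ and $x=d^k+\delta_k\mathbf e\ge0$. By (2.2),
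$$d^{k+1}\ge M_kx-\delta_kM_k\mathbf e\ge-(b^Tx+\sigma\delta_k)\mathbf e.$$
Hence $\delta_{k+1}\le b^Tx+\sigma\delta_k=\Gamma\delta_k+b^Td^k$. This is (3.2) with $u^k=\delta_k\mathbf e$, $E=\Gamma I$ and $W=\mathbf eb^T$.

Under Condition 3.2, inequality (2.2) gives
$$(d^{k+1})^-\le E_+(d^k)^-+E_-(d^k)^+=(E_++E_-)(d^k)^-+E_-d^k.$$
This is (3.2) with $u^k=(d^k)^-$.

By Lemmas 3.1 and 3.2, $\sum_k\|d^k\|<\infty$, so $V^k$ has a limit $V^*$. Since $F(V^k)=\mathcal A(Q^k)d^k\to0$, the limit solves (2.1). Lemma 3.1 gives uniqueness, and also
$$\|V^m-V^*\|\le C\|F(V^m)\|\le C\|d^m\|.$$
Let $T_m=\sum_{k\ge m}\|d^k\|$. Letting $n\to\infty$ in (3.3), we obtain $T_m\le C(T_m-T_{m+1})$, so $T_m$ decays geometrically. Finally, $\|V^m-V^*\|\le T_m$ and $T_0\le C\|F(V^0)\|\le C\|V^0-V^*\|$. □

COROLLARY 3.4. *Under Assumption 2.1, the conclusion of Theorem 3.3 holds in each of the following cases.*

*(a) $C_1<1/(N+1)$.*

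*(b) The problem is normalized, $\sup_Q\|\mathcal B(Q)\|<1$, and $\Gamma(\{\mathcal B(Q)\}_Q)<1$.*

*(c) For all $Q$, $\mathcal A(Q)^{-1}\le H$ and $-B_-\le\mathcal B(Q)\le B_+$, where $B_\pm\ge0$ and $\rho(H(B_++B_-))<1$.*

*Proof.* For (a), note that $\Gamma(\mathcal M)\le(N+1)C_1$. In (b), each $\mathcal A(Q)^{-1}$ is nonnegative with row sums at most one. Multiplication by it therefore preserves the norm bound and the inequalities $\mathcal B\ge-\mathbf eb^T$ and $\mathcal B\mathbf e\le\sigma\mathbf e$. For (c), take $E_\pm=HB_\pm$. □

REMARK 3.1 (Meaning of $\Gamma$). If all matrices in $\mathcal M$ are nonnegative, then $\Gamma(\mathcal M)=C_1$. We then recover the theorem of [9], with a rate. For a signed $B$ with constant nonnegative row sums, $\Gamma(B)$ is the norm of the nonnegative matrix $B+\mathbf eb^T$. Subtracting column minima in this way is the construction behind Doeblin's coefficient of ergodicity [12].

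REMARK 3.2 (Previous Work). Sums of components serve as merit functions for active set methods in [8, 10]. Lemma 3.2 uses a related telescoping idea, but allows a lag and arbitrary control sets.

## 4. Exactness of the Column Condition.

Condition 3.1 may look wasteful, since it adds up worst entries taken from different rows. We now show that a control problem can make use of all of them.

### 4.1. Monotone Extensions.

DEFINITION 4.1. *A monotone extension of a pair $(A,B)$ of $N\times N$ matrices is a problem (2.1) on $N'\ge N$ nodes, with finitely many controls and arbitrary $\mathcal C$, such that*
$$\mathcal A(Q)=\begin{bmatrix}A&0\\0&I\end{bmatrix}+\mathcal L(Q),\qquad\mathcal B=\begin{bmatrix}B&0\\0&0\end{bmatrix},$$
*where each $\mathcal L(Q)$ has nonpositive offdiagonals and nonnegative row sums.*

Positive coefficient discretizations of controlled drift, controlled diffusion, and penalized stopping or switching all have the form $\mathcal L(Q)$. If $A$ is strictly diagonally dominant with positive diagonal, then so is every $\mathcal A(Q)$. In that case Algorithm 2.1 is well defined even if $A$ is not an M matrix.

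### 4.2. Realizing a Prescribed Orbit.

LEMMA 4.2 (Realization). *Let $A$ be strictly diagonally dominant with positive diagonal, and let $B$ be arbitrary. Let $d^0,\dots,d^{p-1}\in\mathbb R^N$ have sum zero, where $p\ge3$ and indices are read modulo $p$. Suppose that for each $k$ one of the following holds:*

*(i) all entries of $d^k$ are positive;*

*(ii) $d^k$ has a unique smallest entry $d^k_s$, this entry is negative, and $(Ad^k-Bd^{k-1})_s>0$.*

*Then for some monotone extension of $(A,B)$, Algorithm 2.1 has a $p$-periodic orbit whose increments on the first $N$ nodes are the $d^k$. The maximizing controls along this orbit are unique.*

*Proof.* Introduce a symbol $0$, which is not a node, with $V_0\equiv0$ and $d_0^k=0$. Put $s_k=0$ in case (i) and $s_k=s$ in case (ii). Let
$$m_k=d^k_{s_k}=\min\big(0,\min_id_i^k\big).$$
Choose a periodic sequence $U^k$ with $U^{k+1}-U^k=d^k$. We add $N$ *twins* $1',\dots,N'$ and $p$ *clocks* $z_0,\dots,z_{p-1}$. We first prescribe their values, and then supply controls which produce these values.

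*Step 1: twins.* The original node $i$ has a single control, with residual
$$-(AV)_i+(BV)_i+K(V_{i'}-V_i).$$
Its linear equation holds along $U^k$ if the twins take the values
$$Y^{k+1}=U^{k+1}+K^{-1}(AU^{k+1}-BU^k).$$
The increments of the twins are $y^k=d^k+K^{-1}(Ad^k-Bd^{k-1})$. By (i) and (ii), we can fix $K$ so large that $y_i^k>m_k$ for all $i$ and $k$. We then fix $\eta>0$ such that
$$y_i^k>m_k+2\eta\qquad\text{for all }i,k.\tag{4.1}$$

*Step 2: clocks.* Put $J=-\sum_km_k-(2p-1)\eta$. Since $\sum_ky_i^k=0$, summing (4.1) shows that $J>\eta$. At step $k$, give $z_j$ the increment
$$m_k+2\eta+J\,\mathbf 1_{\{k=j-1\}}-\eta\,\mathbf 1_{\{k=j\}}.\tag{4.2}$$
These increments sum to zero over a period. Choosing any starting values for the clocks, we obtain a periodic sequence $X^k$ on all $2N+p$ nodes.

*Step 3: controls.* Each new node $a$ has one control for each $k$ modulo $p$. This control has a *leader* $\ell$ and a *rank* $n(a,k)$:

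| node $a$ | leader $\ell$ | rank $n(a,k)$ |
|---|---|---|
| $z_k$ | $s_k$ | 1 |
| $z_{k+1}$ | $z_k$ | 2 |
| any other new node | $z_k$ | 3 |

With a large parameter $R$, its residual is
$$f_{a,k}(V)=R^{\,n(a,k)}\psi_{a,k}(V)-(V_a-X_a^{k+1}),$$
where
$$\psi_{a,k}(V)=(V_\ell-V_a)-(X_\ell^{k+1}-X_a^{k+1}).$$
This defines a monotone extension. Since $f_{a,k}(X^{k+1})=0$, it remains to show that control $k$ is the unique maximizer at $X^k$.

*Step 4: selection.* The number $\psi_{a,k}(X^k)$ is the increment of $a$ minus the increment of its leader at step $k$. By (4.1) and (4.2),
$$\psi_{a,k}(X^k)\ge\eta.\tag{4.3}$$
We claim that
$$\psi_{a,l}(X^k)\le0\qquad\text{if }l\ne k\text{ and }n(a,l)\ge n(a,k).\tag{4.4}$$
A node has at most one control of rank 1, so the case $n(a,l)=1$ does not arise. If $n(a,l)=2$, then $a=z_{l+1}$ and $k=l+1$, and so $\psi_{a,l}(X^k)=0$.

Suppose that $n(a,l)=3$, and represent $k$ in $\{l+1,\dots,l+p-1\}$. Then $\psi_{a,l}(X^k)$ is the sum, over the steps $t=l+1,\dots,k-1$, of the increment of $z_l$ minus that of $a$. At each of these steps, $z_l$ has increment $m_t+2\eta$. If $a$ is a twin, every term is negative by (4.1). Otherwise $a=z_j$ with $l+2\le j\le l+p-1$. The only terms which can be nonzero are then $-J$ at $t=j-1$, followed by $\eta$ at $t=j$. As $J>\eta$, every partial sum is nonpositive. This proves (4.4).

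Let $n=n(a,k)$. At $X^k$, control $k$ has residual at least $\eta R^n-O(1)$, by (4.3). Controls of lower rank have residual $O(R^{n-1})$. All other controls have residual bounded above independently of $R$, by (4.4). For large $R$, control $k$ is therefore the unique maximizer. □

REMARK 4.1. The clocks keep each node occupied with small improvements until its turn comes. This is similar in spirit to the deceleration lane in [6]. The slow deterioration of the policy recalls the worst case example for approximate policy iteration in [2, Section 6.2]. There the errors are supplied from outside, whereas here the iteration generates them itself.

### 4.3. The Two Thresholds.

THEOREM 4.3 (Threshold for Fixed Point-Policy Iteration). *Let $A$ have nonpositive offdiagonals and $A\mathbf e=\mathbf e$. Let $\|B\|<1$.*

*(a) If $\Gamma(B)<1$, then Algorithm 2.1 converges from every initial iterate, for every monotone extension of $(A,B)$.*

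*(b) If $\Gamma(B)>1$, then for some monotone extension it has a nonconstant periodic orbit which attracts an open set of initial iterates. If $A-B$ has nonpositive offdiagonals, this extension satisfies (H).*

*Proof.* Every extension is normalized, and zero rows and columns do not change $\Gamma$. So (a) follows from Corollary 3.4(b).

For (b), take $\sigma$ and $b$ from (3.1) with $\mathcal S=\{B\}$. We have $\sigma<1$ and $\sum_jb_j>1-\sigma$. Choose $L\ge1$ and $\theta\in(0,1)$ such that
$$\Big(\sum_jb_j\Big)\sum_{m=1}^L\theta^m\sigma^{m-1}>1,\tag{4.5}$$
taking $L=1$ and $\sigma^0=1$ if $\sigma=0$. For each $j$ with $b_j>0$, form the following block of $L+1$ vectors, consisting of a rise at node $j$ and then $L$ nearly uniform falls:
$$\mathbf e_j+\epsilon\mathbf e,\qquad-\theta^m\sigma^{m-1}b_j\,\mathbf e-\epsilon\,\mathbf e_{s(m)}\quad(m=1,\dots,L).$$
Here $s(1)$ is a row with $B_{s(1),j}=-b_j$. For $m\ge2$, $s(m)$ is a row of $B$ with sum $\sigma$. List the blocks one after another.

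For $\epsilon>0$, the first vector of each block satisfies (i) of Lemma 4.2. The $m$th fall has a unique smallest entry, which is negative and lies at $s=s(m)$. Since $A\mathbf e=\mathbf e$, for this vector
$$(Ad^k-Bd^{k-1})_s=(1-\theta)(\theta\sigma)^{m-1}b_j+O(\epsilon).$$
Thus (ii) holds for small $\epsilon>0$. By (4.5), the sum of all the listed vectors is negative in every entry when $\epsilon$ is small. Append the negative of this sum, which satisfies (i). Lemma 4.2 now provides the orbit.

The maximizers along the orbit are unique. Near each of its points the iteration is therefore affine, with linear part of norm at most $\|B\|<1$. Hence the orbit is attracting.

Finally, $C_1\le\|B\|<1$, and the row sums of $\mathcal A(Q)-\mathcal B$ are at least $1-\|B\|>0$. This gives the last assertion. □

It is natural to ask whether the difficulty disappears if nothing is lagged. It does not.

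THEOREM 4.4 (Threshold for Full Policy Iteration). *Let $N\ge2$, and let $A$ be strictly diagonally dominant with positive diagonal. Put*
$$\alpha=A\mathbf e,\qquad b_j=\max_{i\ne j}\frac{A_{ij}^+}{\alpha_i},\qquad\nu(A)=\sum_jb_j.$$

*(a) If $\nu(A)<1$, then policy iteration reaches the solution in finitely many steps, from every initial iterate and for every monotone extension of $(A,0)$.*

*(b) If $\nu(A)>1$, then for some monotone extension it cycles from an open set of initial iterates.*

*Proof.* For (a) we use a change of variables of the kind introduced by Mangasarian [11] for complementarity problems. Extend $b$ by zeros and put $T=I-\mathbf eb^T$, so that $\det T=1-\nu(A)>0$. The matrix
$$\mathcal A(Q)T=\mathcal A(Q)-(\mathcal A(Q)\mathbf e)b^T$$
has nonpositive offdiagonals and positive row sums $(1-\nu(A))\mathcal A(Q)\mathbf e$. In the variable $T^{-1}V$, the algorithm is thus policy iteration for M matrices with finitely many controls. This reaches the unique solution in finitely many steps from any start [3].

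For (b), fix $\theta$ with $1/\nu(A)<\theta<1$. For each $j$ with $b_j>0$, let $s\ne j$ attain the maximum defining $b_j$, and take
$$d=\mathbf e_j-\theta b_j\mathbf e-\epsilon\,\mathbf e_s.$$
Then $(Ad)_s=(1-\theta)b_j\alpha_s-\epsilon A_{ss}$, so (ii) of Lemma 4.2 holds with $B=0$ for small $\epsilon>0$. These vectors sum to at most $(1-\theta\nu(A))\mathbf e<0$. Append two equal positive vectors to make the sum zero, and apply the lemma. Any iterate near the orbit selects the same control as the nearby orbit point, and so lands on the orbit in one step. □

REMARK 4.2. Suppose that $\|B\|<1$, that $B$ has zero diagonal, and that $B\mathbf e=\sigma\mathbf e$ with $\sigma\ge0$. Then $\nu(I-B)=(\Gamma(B)-\sigma)/(1-\sigma)$. For $A=I$, lagging $B$ and treating it implicitly therefore have the same threshold.

## 5. American Options.

The problems built in Lemma 4.2 have many controls. We turn to the case of two controls, where the outcome depends on the formulation.

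### 5.1. Penalty and Direct Control Formulations.

Let $A$ be an M matrix with inverse $G$, and let $B$ be any real matrix. One timestep for an American option with payoff $g$ has the form
$$\max\{c-(A-B)V,\ g-V\}=0.$$
The control is a diagonal matrix $\Phi$ with entries in $\{0,1\}$. The penalty approximation [5], with $\varepsilon>0$, is
$$\mathcal A=A+\Phi/\varepsilon,\qquad\mathcal B=B,\qquad\mathcal C=c+\Phi g/\varepsilon.\tag{5.1}$$
The direct control formulation, with scaling factor $\omega>0$, is
$$\mathcal A=(I-\Phi)A+\omega\Phi,\qquad\mathcal B=(I-\Phi)B,\qquad\mathcal C=(I-\Phi)c+\omega\Phi g.\tag{5.2}$$
In the notation of [9], $\omega=\Omega\Delta\tau$.

In both cases $\mathcal A(\Phi)$ maps the positive vector $G\mathbf e$ to a positive vector, so Assumption 2.1 holds. Also $1=(AG)_{jj}\le A_{jj}G_{jj}$, so $G_{jj}\ge1/A_{jj}>0$.

THEOREM 5.1 (Convergence for American Options). *The conclusion of Theorem 3.3 holds*

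*(a) for (5.1), with any $\varepsilon>0$, if $\rho(G|B|)<1$;*

*(b) for (5.2), if $\rho(GD|B|)<1$, where $D$ is diagonal with $D_{jj}=\max\{1,1/(\omega G_{jj})\}$.*

*In particular, let $A\mathbf e\ge\mathbf e$ and $\|B\|<1$. Then the penalty iteration always converges, and the direct control iteration converges if*
$$\omega>\frac{\|B\|}{\min_jG_{jj}}.\tag{5.3}$$

*Proof.* For (5.1) we have $\mathcal A(\Phi)G\ge I$, and hence $\mathcal A(\Phi)^{-1}\le G$.

For (5.2), consider row $i$ of $\mathcal A(\Phi)GD$. If $\Phi_{ii}=0$, it is row $i$ of $D$. If $\Phi_{ii}=1$, it is nonnegative, with diagonal entry $\omega G_{ii}D_{ii}\ge1$. So $\mathcal A(\Phi)GD\ge I$, and hence $\mathcal A(\Phi)^{-1}\le GD$.

In both formulations $-B^-\le\mathcal B(\Phi)\le B^+$, and Corollary 3.4(c) applies. The last statement follows from $\|G\|\le1$. □

### 5.2. Sharpness of the Scaling Condition.

If $A\mathbf e\ge\mathbf e$, $\|B\|<1$ and $B\ge0$, then $\omega>\|B\|$ is enough [9, Lemma 6.2]. The extra factor in (5.3) depends on the mesh, and we now show that it is needed.

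Number the nodes modulo $N$, and let $(SV)_i=V_{i+1}$. Consider
$$A=(1+K+\beta)I-KS-\beta S^2,\qquad B=-\beta S^2,\qquad c=K\mathbf e,\qquad g=0.\tag{5.4}$$
Then $A-B$ is a monotone upwind matrix, $A\mathbf e=\mathbf e$, and $\|B\|=\beta$.

THEOREM 5.2 (A Travelling Cycle). *Let $N\ge3$, $0<\beta<1$ and $0<\omega<\beta(N-1)$. For all sufficiently large $K$, Algorithm 2.1 applied to (5.2) and (5.4) has an orbit of period $N$. If $\omega>\beta$, then (H) holds with $C_1\le\beta/\min(1,\omega)$, and the orbit is attracting.*

*Proof.* Define $u$ by
$$u_0=u_N=0,\qquad(Au)_i=K-\beta u_{i+1}\quad(1\le i\le N-1).\tag{5.5}$$
After division by $K$, this system tends to the nonsingular system $u_i-u_{i+1}=1$ as $K\to\infty$. So for large $K$ it has a unique solution, and $u_i\to N-i$ for $1\le i\le N$.

At $u$, the exercise residual is $-\omega u$ and the continuation residual is $f=c-(A-B)u$. We have $f_0=K(1+u_1)>0$, and (5.5) gives $f_i=\beta(u_{i+1}-u_{i+2})$ for $i\ne0$.

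For $1\le i\le N-2$, it follows that $f_i\to\beta>0$, so these nodes continue, as does node $0$. At the remaining node,
$$f_{N-1}\to-\beta(N-1)<-\omega=\lim(-\omega u_{N-1}).$$
Thus for large $K$ the unique maximizing control exercises at node $N-1$ only.

The vector $Su$ solves the resulting linear system. Indeed $(Su)_{N-1}=0$, and for $i\ne N-1$,
$$(ASu)_i=(Au)_{i+1}=K-\beta u_{i+2}=(c+Bu)_i.$$
The data are invariant under $S$, so $V^0=u$ gives $V^k=S^ku$. This has period $N$ because $u$ has exactly one zero entry.

Every $\mathcal A(\Phi)-\mathcal B(\Phi)$ has nonpositive offdiagonals and positive row sums. The row sums of $\mathcal A(\Phi)$ are at least $\min(1,\omega)$, which gives the bound on $C_1$. Attraction follows as in Theorem 4.3. □

COROLLARY 5.3.

*(a) For every $N\ge3$ and $1/(N-1)<\beta<1$, there is a problem with $N$ nodes and two controls per node which satisfies (H) with $C_1\le\beta$, and on which Algorithm 2.1 cycles.*

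*(b) The last statement of Theorem 5.1 becomes false if the right side of (5.3) is multiplied by any fixed constant less than one.*

*Proof.* For (a), take $\omega=1$. For (b), the matrix $A$ in (5.4) is circulant, so
$$G_{jj}=\frac1N\sum_{\zeta^N=1}\frac1{1+K(1-\zeta)+\beta(1-\zeta^2)}\longrightarrow\frac1N\qquad(K\to\infty).$$
The right side of (5.3) therefore tends to $\beta N$, while every $\omega<\beta(N-1)$ gives a cycle for large $K$. Now take $N$ large. □

## 6. Verification for High Order Jump Terms.

Consider fully implicit timestepping with jump or switching intensity $\lambda$ and interest rate $r\ge0$. The lagged matrix is $\lambda\Delta\tau\mathcal J^h$, where we suppose that $\mathcal J^h\mathbf e=\mathbf e$. Let $\Lambda=\|\mathcal J^h\|$.

### 6.1. Arbitrary Monotone Controls.

Divide each row by the row sum $1+(r+\lambda)\Delta\tau$ of the implicit part. The norm condition in Theorem 4.3 becomes $\lambda\Delta\tau(\Lambda-1)<1+r\Delta\tau$. The condition $\Gamma<1$ becomes
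$$\lambda\Delta\tau\sum_j\max_i(\mathcal J^h_{ij})^-<1+r\Delta\tau.\tag{6.1}$$

If all weights are at least $-\gamma/N$ for a fixed $\gamma$, the sum in (6.1) is at most $\gamma$. The restriction is then independent of the mesh.

Interpolation behaves differently. Suppose that a jump of fixed size is evaluated on a periodic grid with the cubic weights $(-1,9,9,-1)/16$. Then $\Lambda=5/4$, but the sum in (6.1) is $N/16$. A guarantee valid for all monotone extensions thus requires $\Delta\tau=O(1/N)$ when $r=0$, although the scheme is implicit. By Theorem 5.1, penalized American options escape this restriction. So do the following problems.

### 6.2. Uniformly Parabolic One Factor Problems.

Let $\mathcal A(Q)$ be block diagonal, with one block for each regime. Within a block, let
$$[\mathcal A(Q)U]_i=\alpha_iU_i-\Delta\tau\Big(a_i\frac{U_{i+1}-2U_i+U_{i-1}}{h^2}+\mu_i\frac{U_{i+1}-U_{i-1}}{2h}\Big),$$
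with Dirichlet values moved into $\mathcal C$. The coefficients may depend on $Q_i$ in any way allowed by Assumption 2.1(a), subject to
$$\alpha_i\ge1,\qquad0<a_-\le a_i\le a_+,\qquad|\mu_i|\le\mu,\qquad h\mu\le2a_-.$$
Penalty terms can be included in $\alpha_i$.

PROPOSITION 6.1. *For such a problem with $\mathcal B=\lambda\Delta\tau\mathcal J^h$, the conclusion of Theorem 3.3 holds if*
$$\kappa\lambda\Lambda\Delta\tau<1,\qquad\kappa=\max\Big\{3,\ \frac{(\sqrt{a_+}+\mu\sqrt{\Delta\tau})^2}{a_-}\Big\}.$$

*Proof.* Each $\mathcal A(Q)$ is an M matrix, since $h\mu\le2a_-$. Put
$$m_\pm=\frac{a_\pm\Delta\tau}{h^2},\qquad v=\frac{\mu\Delta\tau}h,\qquad t=\frac1{\sqrt{m_+}+v},$$
so that $m_+t^2+vt\le1$. Fix a node $j$, and let $w_i=(1+t)^{-|i-j|}$ in its block and $w_i=0$ in the other blocks. Dropping the boundary values of $w$ only increases $\mathcal A(Q)w$. Hence
$$[\mathcal A(Q)w]_i\ge(1-m_+t^2-vt)w_i\ge0\quad(i\ne j),\qquad[\mathcal A(Q)w]_j\ge\chi:=1+\frac{2m_-t}{1+t}.$$
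So column $j$ of $\mathcal A(Q)^{-1}$ is at most $w/\chi$, for every $Q$. The matrix $H$ with these columns satisfies
$$\|H\|\le\frac{2+t}{t\chi}=\frac{(t^2+3t)+2}{(t^2+t)+2m_-t^2}\le\max\Big\{3,\frac1{m_-t^2}\Big\}=\kappa.$$
Now apply Corollary 3.4(c). □

## 7. A Numerical Example.

The cycle of Theorem 5.2 can be checked by hand. On the nodes $0,1,2$, use (5.2) with
$$A=\begin{bmatrix}23&-16&-3\\-3&23&-16\\-16&-3&23\end{bmatrix},\qquad B=\begin{bmatrix}0&0&-3\\-3&0&0\\0&-3&0\end{bmatrix},\qquad c=245\,\mathbf e,\quad g=0,\quad\omega=4.$$
Every $\mathcal A(\Phi)$ has row sums $4$, and (H) holds with $C_1=3/4$. The solution is $35\,\mathbf e$. Table 7.1 lists the iterates.

| $k$ | $V^k$ | Continuation residual | Exercise residual | Node exercised |
|---|---|---|---|---|
| 0 | $(0,18,13)$ | $(533,39,-54)$ | $(0,-72,-52)$ | 2 |
| 1 | $(18,13,0)$ | $(39,-54,533)$ | $(-72,-52,0)$ | 1 |
| 2 | $(13,0,18)$ | $(-54,533,39)$ | $(-52,0,-72)$ | 0 |
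| 3 | $(0,18,13)$ | $(533,39,-54)$ | $(0,-72,-52)$ | 2 |

TABLE 7.1: *A cycle of fixed point-policy iteration under hypothesis (H). All entries are exact.*

Here $G_{jj}=37/364$ and $\rho(G|B|)=3/4$. By Theorem 5.1, the direct control iteration converges from every start if $\omega>273/37$. The penalty iteration converges for every $\varepsilon>0$.

## 8. Conclusion.

A small maximum norm does not make a non-monotone term safe for policy iteration, whether the term is lagged or not. For normalized problems with a control independent lagged matrix of norm less than one, the threshold over all monotone extensions is $\Gamma(B)=1$. For full policy iteration on strictly diagonally dominant schemes it is $\nu(A)=1$.

The signs cease to matter when the inverses of the implicit matrices have a common entrywise bound which is small enough. This covers penalized American options, suitably scaled direct control, and uniformly parabolic one factor problems. The scaling factor was already known to affect the speed of convergence [9, 14]. With a signed lagged term, a factor which satisfies (H) can still produce a cycle.

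We have not treated the borderline cases $\Gamma(B)=1$ and $\nu(A)=1$. The constants in Theorem 3.3 may depend on the mesh. The cycles of Section 4 use extra nodes and widely separated transition rates, so they do not decide whether Proposition 6.1 extends to several space dimensions.
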